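# On the admissible medians under sign-preference: an integral test for one-dimensional predictors with bounded risk

Claude

*Autonomous unpublished manuscript*

**Abstract** Sign-preference compares two predictions through the probability that each is closer to the truth. On a finite ordinal scale, it selects the medians of a set of probabilities. Applied to whole prediction rules under prior ignorance, it becomes Pitman's closeness criterion, for which even the usual estimator of a normal mean is dominated. In this paper, we determine the undominated (admissible) rules when a real or integer label is observed with additive noise of density $e^{-V}$, where $V$ is even and $V''$ lies between two positive constants. We first show that a rule is admissible exactly when it is non-decreasing and there is no set of observations on which, whatever the label, it errs to the same side more than half of the time. For rules with bounded risk, we turn this into an explicit test. The admissible ones are exactly the posterior medians of the priors, proper or not, for which weighted versions of Brown's integrals diverge. The weights measure how far the prior is from containing a flat prior. Finally, the same test decides whether a posterior quantile with bounded risk has a semirelevant subset.

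**keywords:** Ordinal space, median, sign-preference, Pitman closeness, admissibility, improper priors, semirelevant subsets

## 1 Introduction

Severity grades, credit ratings and dose levels are predicted on scales where a large error is clearly worse than a small one, although it is hard to say by how much. Sign-preference, studied for sets of probabilities by Couso and Sánchez [1], suits such situations: it prefers the prediction that is more likely to have the smaller loss. Destercke [2] proved that, on a finite ordinal scale and for any symmetric strictly V-shaped loss, the undominated predictions are those between the lower and upper medians.

This justifies the median one prediction at a time. A statistical method, however, is a rule turning each observation into a prediction, and its scale may be unbounded or continuous, a setting that [2] lists among its perspectives. We may therefore ask which *rules* are undominated when the sampling model is known and nothing is known about the label. Sign-preference then coincides with the closeness criterion proposed by Pitman in 1937 [3,4].

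Both positive and negative results are known for this criterion. Ghosh and Sen [5] showed that posterior medians are closest a posteriori, so that a proper prior gives a rule that cannot be beaten at every label. Yet Efron [6] beat the usual estimator of a normal mean, which is the posterior median of the flat prior. David and Salem [7] gave such constructions for other location models, and Sen et al. [8] for several dimensions. Decision-theoretic discussions can be found in [9,10], and a second-order asymptotic theory of admissibility in [11]. To our knowledge, these works do not locate the boundary between the admissible posterior medians and the dominated ones.

For a normal mean and the $L_2$ loss, the boundary is given by a theorem of Brown [12]. A rule with bounded risk is admissible exactly when it is the posterior mean of a prior whose marginal density $m$ satisfies
$$\int_0^\infty \frac1m=\int_{-\infty}^0\frac1m=\infty .$$
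A related boundary problem arises for confidence statements. Proper priors exclude the semirelevant subsets of Buehler [13], while the flat prior does not. This question was studied by Pierce [14] and Robinson [15], and is close to Walley's treatment of the coherence of improper priors [16, Ch. 7].

The main goal of this paper is to prove the counterpart of Brown's theorem for sign-preference, in the one-dimensional location models of Section 2. We characterize all admissible rules through biased sets of observations in Section 3.1. We then obtain an explicit integral test for rules with bounded risk (Theorem 1, Section 3.3). Unlike Brown's test, it depends on the fine structure of the prior. Section 4 illustrates this: the observation itself is dominated, but becomes admissible once rounded to a regular grid, however fine. Section 5 deals with other quantiles.

## 2 Setting

The label $\theta$ belongs to a scale $\mathscr Y$, which is either $\mathbb R$ or $\mathbb Z$. We observe a real variable $X$ of density $f(x-\theta)$, where
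$$f=e^{-V},\qquad V\text{ is even and } C^2,\qquad 1/L\le V''\le L. \tag{1}$$
The normal model corresponds to a quadratic $V$.

Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on the running variables. We write $a\asymp b$ for $cb\le a\le Cb$. Condition (1) gives a monotone likelihood ratio: for $x\le x'$ and $\theta\le\theta'$,
$$\frac{f(x'-\theta')}{f(x'-\theta)}\ \ge\ e^{(x'-x)(\theta'-\theta)/L}\,\frac{f(x-\theta')}{f(x-\theta)} . \tag{2}$$
Also, $f$ decreases with $|z|$, $|f'(z)|\le L|z|f(z)$, and $f(z+1)\le e^{-z/L}f(z)$ for $z\geq0$. Hence
$$f(z)+|f'(z)|\le Ce^{-z^2/C},\qquad |f'(z)|\le Cf(z_0)\quad\text{if } |z|\ge z_0+1\ge1. \tag{3}$$

### 2.1 Predictors and sign-preference

A *predictor* is a Borel map $\delta:\mathbb R\to\mathscr Y$. We identify predictors that agree almost everywhere, and take non-decreasing ones to be left-continuous. For any loss that increases strictly with the absolute error, the expected sign of the loss difference is
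$$M_\theta(\delta',\delta)=\mathbb E_\theta\,\operatorname{sign}\big(|\delta(X)-\theta|-|\delta'(X)-\theta|\big).$$
We say that $\delta'$ *dominates* $\delta$ if $M_\theta\ge0$ for all $\theta\in\mathscr Y$, with at least one strict inequality. It *strictly dominates* $\delta$ if $M_\theta>0$ for all $\theta\in\mathscr Y$. A predictor that is not dominated is *admissible*.

Strict domination means that $\delta'$ is sign-preferred to $\delta$ under every probability on $\mathscr Y$. The rule of [2] asks for a positive lower expectation. The two requirements agree on a finite scale. On an unbounded one they differ, and we use the pointwise requirement, as Pitman does.

A predictor has *bounded risk* if $\sup_{\theta\in\mathscr Y}\mathbb E_\theta|\delta(X)-\theta|<\infty$. For a non-decreasing predictor, this is equivalent to the existence of $B$ such that
$$|\delta(x)-x|\le B\quad\text{for all }x. \tag{4}$$
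Indeed, the risk at a label $\theta\in[x,x+1]$ is at least $(\delta(x)-\theta)/2$, and similarly on the other side. The converse is clear.

### 2.2 Posterior medians and biased sets

A *prior* is a non-zero Borel measure $\pi$ on $\mathbb R$, possibly infinite, whose marginal
$$m(x)=\int f(x-\theta)\,\pi(d\theta)$$
is finite everywhere. The posterior at $x$ is $f(x-\theta)\pi(d\theta)/m(x)$. By (2), its quantile of a given level is non-decreasing in $x$, and is unique except for countably many $x$.

To avoid repeating the proofs in Section 5, we fix a level $\alpha\in(0,1)$ and write
$$\chi(z)=\mathbf 1_{(z>0)}-\alpha .$$
Every statement about domination refers to $\alpha=1/2$.

A set $E\subseteq\mathbb R$ of positive measure is *biased upwards* for $\delta$ if
$$P_\theta(\delta(X)>\theta\mid X\in E)>\alpha\quad\text{for all }\theta\in\mathscr Y .$$
It is *biased downwards* if $P_\theta(\delta(X)<\theta\mid X\in E)>1-\alpha$ for all $\theta\in\mathscr Y$. These are Buehler's semirelevant subsets, with ties counted against the bias. Reflecting $x$ and $\theta$, and replacing $\alpha$ by $1-\alpha$, exchanges the two notions.

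**Example 1** Take $\mathscr Y=\mathbb R$, $\delta(x)=x$, $\alpha=1/2$ and $E=[0,\infty)$. Given $X\in E$, the probability of overestimating is $1$ if $\theta<0$, and $1/(2P_\theta(X\ge0))>1/2$ otherwise. Hence $E$ is biased upwards.

## 3 Retrieving the admissible medians

### 3.1 Sign-preference and biased sets

For a non-decreasing $\delta$ and a bounded function $s$, define
$$Gs(\theta)=\int\chi(\delta(x)-\theta)\,s(x)f(x-\theta)\,dx,\qquad Ts(y)=\int\chi(x-y)\,s(x)f(x-\delta(y))\,dx .$$
When $s\geq 0$, $Gs$ is the expected gain from staking $s(X)$ on the event that $\delta$ overestimates. The quantity $Ts(y)$ is this gain at the label $\delta(y)$, with ties split at $y$. We need two intermediate results. The first shows that it is enough to bet in one direction.

**Lemma 1** *Let $\delta$ be non-decreasing and not constant. If some non-null $s:\mathbb R\to[-1,1]$ satisfies $Ts\ge0$ on $\mathbb R$, then so does a non-null $s^*:\mathbb R\to[-1,1]$ that is either non-negative or non-positive.*

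*Proof* Put $\Lambda(x)=\exp\big(-\int_0^xV'(v-\delta(v))\,dv\big)$ and
$$k_y(x)=\exp\Big(-\int_y^x\big[V'(v-\delta(y))-V'(v-\delta(v))\big]dv\Big)=b(y)\,\frac{f(x-\delta(y))}{\Lambda(x)},$$
where $b(y)=\Lambda(y)/f(y-\delta(y))$. The function $k_y$ equals $1$ at $y$ and does not increase as we move away from $y$. We can thus define a random variable $Y_y$ by
$$P(Y_y>x)=(1-\alpha)k_y(x)\quad(x\ge y),\qquad P(Y_y<x)=\alpha k_y(x)\quad(x\le y).$$
Since $V'$ is increasing and $\delta$ is non-decreasing, the formula for $k_y$ gives three properties:

- $Y_y$ is stochastically non-decreasing in $y$;
- $Y_y$ has a positive density on $\{x:\delta(x)\ne\delta(y)\}$;
- $k_y(z)/k_y(0)\le k_0(z)$ for $z\le0\le y$, and symmetrically.

Let $S(x)=\int_0^xs\Lambda$. The variable $Y_y$ can be infinite only at an end where $\delta$ is eventually constant. At such an end, $\Lambda$ is integrable, and we extend $S$ by continuity. By Fubini's theorem,
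$$\mathbb E\,S(Y_y)-S(y)=\int\chi(x-y)k_y(x)s(x)\Lambda(x)\,dx=b(y)\,Ts(y)\ge0. \tag{5}$$

The function $S$ does not attain its supremum. If it did so at $y$, then by (5) it would be maximal on the non-empty set $\{\delta\ne\delta(y)\}$. Starting again from a point of this set, $S$ would be constant, whereas $s$ is non-null. The same argument covers an end where $\delta$ is eventually constant, since the law of $Y_y$ does not depend on $y$ near that end.

Let $\bar S(z)$ be the maximum of $S$ between $0$ and $z$. Let $S_0$ be the larger of $\mathbb E(\bar S(Y_0)\mid Y_0<0)$ and $\mathbb E(\bar S(Y_0)\mid Y_0>0)$. It is finite because $\int k_0\Lambda<\infty$, and $0\le S_0<\sup S$. Hence $S(x_1)>S_0$ for some $x_1\neq0$, and by symmetry we may assume $x_1>0$. Define
$$S^*(x)=\max_{0\le y\le x}(S(y)-S_0)^+\quad(x\ge0),\qquad S^*(x)=0\quad(x<0).$$
For $y\ge0$, the third property gives $\mathbb E(S(Y_y)\mid Y_y<0)\le S_0$. Therefore
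$$\mathbb E\,S^*(Y_y)\ \ge\ \mathbb E\big[(S(Y_y)-S_0)\mathbf 1_{(Y_y\ge0)}\big]\ \ge\ \mathbb E\,S(Y_y)-S_0\ \ge\ S(y)-S_0 .$$
The left side is non-negative and, by the first property, non-decreasing in $y$. So $\mathbb E\,S^*(Y_y)\ge S^*(y)$ for all $y$. Finally, $S^*(x)=\int_0^xs^*\Lambda$ for a non-null $s^*$ with values in $[0,1]$, and the identity in (5) gives $Ts^*\ge0$. ∎

The second result turns a bet that never loses on average into a biased set, with some room to spare.

**Lemma 2** *Let $\delta$ be non-decreasing and $s:\mathbb R\to[0,1]$ be non-null. Then $Ts\ge0$ on $\mathbb R$ if and only if $Gs\ge0$ on $\mathbb R$. In this case, there are a set $E$ and a continuous function $\gamma>0$ such that*
$$\int_E\chi\big(\delta(x)-\gamma(\delta(x))-\theta\big)f(x-\theta)\,dx>0\quad\text{for all }\theta\in\mathbb R. \tag{6}$$
*In particular, $E$ is biased upwards.*

*Proof* We have $Ts(y)\ge Gs(\delta(y))$, which gives one implication. Conversely, assume $Ts\ge0$. Then $\delta$ is unbounded above, as otherwise $Ts$ would have a negative limit at $+\infty$. If $\delta>\theta$ everywhere, then $Gs(\theta)>0$. Otherwise, let $y=\max\{x:\delta(x)\le\theta\}$. The ratio $\lambda(x)=f(x-\theta)/f(x-\delta(y))$ is non-decreasing, so $Gs(\theta)\ge\lambda(y)Ts(y)\ge0$.

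Now choose $x_1$ such that $s$ has mass on both sides of $x_1$, and let $s_1=s\mathbf 1_{[x_1,\infty)}$. Considering the cases $\delta(x_1)>\theta$ and $\delta(x_1)\le\theta$, we get
$$Gs_1(\theta)\ge g(\theta):=\min\Big\{(1-\alpha)\int s_1f(x-\theta)\,dx,\ \ \alpha\int(s-s_1)f(x-\theta)\,dx\Big\}.$$
The function $g$ is positive and continuous. Take a positive $\tfrac12$-Lipschitz function $\gamma\le g/(2\|f'\|_1)$, and let $\beta$ be the inverse of $t\mapsto t-\gamma(t)$. Since $\beta(\theta)-\theta=\gamma(\beta(\theta))$,
$$\int\chi(\delta(x)-\beta(\theta))\,s_1(x)f(x-\theta)\,dx\ \ge\ Gs_1(\beta(\theta))-\|f'\|_1\gamma(\beta(\theta))\ \ge\ \tfrac12g(\beta(\theta)). \tag{7}$$

It remains to replace $s_1$ by an indicator. For $k\ge0$, cut $I_k=[x_1+k,x_1+k+1)$ into equal cells. In each cell, keep the initial segment whose length is the integral of $s_1$ over that cell. Call $E_k$ the union of these segments. Replacing $s_1$ by $\mathbf 1_{E_k}$ on $I_k$ changes the left side of (7) by some amount $A_k(\theta)$.

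For large $\theta$, the factor $\chi$ equals $-\alpha$ and $f(x-\theta)$ increases on $I_k$. For large $-\theta$, it equals $1-\alpha$ and $f(x-\theta)$ decreases on $I_k$. As mass has been moved to the left, $A_k\ge0$ outside a compact interval that does not depend on the cells.

Moreover, $|A_k|$ is at most $3f(0)$ times the cell length, because $x\mapsto\chi(\delta(x)-\beta(\theta))f(x-\theta)$ has total variation at most $3f(0)$. With small enough cells, we thus have $A_k\ge-2^{-k-3}g\circ\beta$ everywhere. The set $E=\bigcup_kE_k$ satisfies (6). ∎

We can now characterize admissibility, with no assumption on the risk.

**Proposition 1** *Under (1), the following are equivalent for any predictor $\delta$:*

1. *$\delta$ is admissible;*
2. *$\delta$ is not strictly dominated;*
3. *$\delta$ is non-decreasing and has no biased set at level $1/2$.*

*Proof* Clearly, statement 1 implies statement 2.

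*First part: statement 2 implies statement 3.* Assume that $\delta$ has no non-decreasing version. We use an exchange argument in the spirit of Karlin and Rubin [17]. There are $x_0$, $t$ and sets $E_1\subset(-\infty,x_0)$, $E_2\subset(x_0,\infty)$ of positive measure such that $\delta>t$ on $E_1$ and $\delta<t$ on $E_2$. If $\mathscr Y=\mathbb Z$, we take $t\in\mathbb Z+\frac12$. Shrinking one of the sets, we may assume $P_t(E_1)=P_t(E_2)$.

Let $\delta'$ equal $\delta$ outside these sets. On them, put $\delta'=t$ if $\mathscr Y=\mathbb R$. If $\mathscr Y=\mathbb Z$, put $\delta'=t-\frac12$ on $E_1$ and $\delta'=t+\frac12$ on $E_2$. For a label $\theta<t$, (2) gives $M_\theta\ge P_\theta(E_1)-P_\theta(E_2)>0$. The case $\theta>t$ is symmetric, and if $\theta=t$, then $\delta'$ wins on both sets. Hence $\delta$ is strictly dominated.

Assume next that $\delta$ is non-decreasing and has a set biased upwards (the other direction follows by reflection). Its indicator $s$ satisfies $Ts(y)\ge Gs(\delta(y))>0$, so Lemma 2 provides $E$ and $\gamma$. On $E$, replace $\delta$ by $\delta-2\gamma(\delta)$ if $\mathscr Y=\mathbb R$, and by $\delta-1$ if $\mathscr Y=\mathbb Z$. Then $M_\theta$ is at least twice the integral in (6), and $\delta$ is strictly dominated.

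*Second part: statement 3 implies statement 1.* Let $\delta$ be non-decreasing and dominated by $\delta'$. It is not constant, since any change to a constant predictor loses when the label equals that constant. Put $s=\operatorname{sign}(\delta-\delta')$. At the label $\theta=\delta(y)$, the sign of $|\delta(x)-\theta|-|\delta'(x)-\theta|$ is at most $s(x)$ for $x>y$, and at most $-s(x)$ for $x<y$. Thus $2Ts(y)\ge M_{\delta(y)}\ge0$. Lemmas 1 and 2, after a reflection if needed, give a biased set. ∎

### 3.2 The prior behind a predictor, and its dual

In this section, $\delta$ is non-decreasing and satisfies (4). We call a positive function $w$ *tame* if $w(x')\le Ce^{C|x-x'|}w(x)$ for all $x,x'$. Given a prior, we denote by $F$ a function such that $F(\theta')-F(\theta)=\pi((\theta,\theta'])$. We also put
$$\xi(\theta)=\max\{x:\delta(x)\le\theta\}.$$
Thus $\delta(x)\le\theta$ if and only if $x\le\xi(\theta)$, and $|\xi(\theta)-\theta|\le B$.

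**Lemma 3** *There is a prior of which $\delta$ is the posterior $\alpha$-quantile. For any such prior, $m$ is tame and, for some $R$,*
$$\pi([x-1,x+1])\le Cm(x),\qquad \pi([x,x+R])\ge c\,m(x). \tag{8}$$
*Moreover, there is an increasing, locally Lipschitz function $u$ with $u'\asymp m$ and $u\circ\xi=F$, such that*
$$\int\chi(x-y)f(x-\delta(y))\,u'(y)\,dy=0\quad\text{for all }x. \tag{9}$$

*Proof* *First part: the estimates.* Let $\pi$ be such a prior. For $x-1\le x'\le x$, the quantile property and (2) give
$$\alpha\, m(x)\le\int_{\theta\le x+B}f(x-\theta)\,\pi(d\theta)\le Cm(x').$$
The case $x\le x'\le x+1$ is symmetric, so $m$ is tame. The first inequality in (8) holds with $C=1/f(1)$. Together with (3), these facts show that the posterior laws of $\theta-x$ are tight, uniformly in $x$. The posterior at $x+B$ gives mass at least $1-\alpha$ to $[x,\infty)$. It therefore gives mass at least $(1-\alpha)/2$ to $[x,x+R]$ for a large fixed $R$, which proves (8).

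Let $Q(v)=\inf\{\theta:F(\theta)\ge v\}$ on $J=(F(-\infty),F(+\infty))$, so that $\pi$ is the image of Lebesgue measure under $Q$. Define $u(x)$ as the unique point of $J$ such that
$$\int_J\chi(u(x)-v)f(x-Q(v))\,dv=0 .$$
For $x<x'\le x+1$, put $\lambda(\theta)=f(x'-\theta)/f(x-\theta)$, an increasing function. The equations at $x$ and $x'$ yield
$$\int_{u(x)}^{u(x')}f(x'-Q(v))\,dv=\int_J|\chi(u(x)-v)|\,\big|\lambda(Q(v))-\lambda(Q(u(x)))\big|\,f(x-Q(v))\,dv. \tag{10}$$
Hence $u$ is strictly increasing. The quantile $\delta(x)$ lies between $Q(u(x))$ and $Q(u(x)+)$. Since $\delta$ is left-continuous, it follows that $\delta=Q\circ u$.

By (4), the left side of (10) is then comparable to $u(x')-u(x)$. On the right side, (3) gives
$$|\lambda(\theta)-\lambda(\delta(x))|f(x-\theta)\le|f(x'-\theta)-f(x-\theta)|+|\lambda(\delta(x))-1|f(x-\theta)\le C(x'-x)e^{-(x-\theta)^2/C}.$$
Also, (2) gives $\lambda(\theta)-\lambda(\delta(x))\ge c(x'-x)$ for $\theta\ge x+B+1$. By (8), the right side is comparable to $(x'-x)m(x)$.

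Thus $u$ is locally Lipschitz and $u'\asymp m$. It maps $\mathbb R$ onto $J$, because $Q\circ u$ is unbounded in both directions. The substitution $v=u(y)$ gives (9). Finally, $\delta(x)\le\theta$ is equivalent to $u(x)\le F(\theta)$, so $u\circ\xi=F$.

*Second part: existence.* Consider the Markov chain on $[-N,N]$ that moves from $y$ to the point of $[-N,N]$ nearest to the variable $Y_y$ of Lemma 1. It jumps to $N$ with probability bounded away from zero, so it has a stationary law $\nu$. For $|x|<N$, stationarity on $(x,N]$ reads
$$(1-\alpha)\int_{y\le x}k_y(x)\,\nu(dy)=\alpha\int_{y>x}k_y(x)\,\nu(dy).$$
Hence, for $|x|<N$, $\delta(x)$ is a posterior $\alpha$-quantile for the image $\pi_N$ of $b(y)\nu(dy)$ under $\delta$.

Normalize $\pi_N$ so that its marginal equals $1$ at $0$. The first estimate of the proof applies for $|x|<N$, and $\pi_N$ is carried by $[-N-B,N+B]$. Therefore $\pi_N([x-1,x+1])\le Ce^{C|x|}$ for all $x$ and $N$. By (3), there is a measure $\pi$ such that, along a subsequence, $f(x-\theta)\pi_N(d\theta)$ converges weakly to $f(x-\theta)\pi(d\theta)$ for every $x$. It satisfies $m(0)=1$, and the quantile property passes to weak limits. ∎

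The prior balances the labels on the two sides of each prediction. We also need the dual object, which balances the predictions on the two sides of each label.

**Lemma 4** *There is a function $r$, depending only on $\delta$, $f$ and $\alpha$, such that*
$$\int\chi(t-\theta)f(\xi(t)-\theta)\,r(t)\,dt=0\quad\text{for all }\theta, \tag{11}$$
*and such that $r\asymp1/m$ for any prior as in Lemma 3.*

*Proof* Apply Lemma 3 to the left-continuous version of $\xi$, at level $1-\alpha$. As $f$ is even, (9) becomes (11) for a tame function $r$. Consider
$$K(y,t)=\chi(t-\delta(y))\,f(\xi(t)-\delta(y))\,u'(y)\,r(t).$$
By (11), $\int K\,dt=0$. Since $\chi(t-\delta(y))=\chi(\xi(t)-y)$ almost everywhere, (9) gives $\int K\,dy=0$ for almost all $t$. Therefore
$$\iint_{y<a,\ t>a'}K\ -\iint_{y>a,\ t<a'}K$$
does not depend on $(a,a')$. Both integrals converge absolutely, by (3) and tameness. For $a'=\delta(a)$, the expression is the integral of $|K|$ over the two quadrants, which is comparable to $m(a)r(a)$. ∎

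### 3.3 The integral test

Call an interval *$\varepsilon$-thin* if its prior mass is less than $\varepsilon$ times its length. Define
$$\tau_\varepsilon(\theta)=\operatorname{Leb}\big\{h\in(0,1]:\ \pi((\theta-h,\theta])<\varepsilon h\big\}\in[0,1].$$
The integral of $\tau_\varepsilon/m$ is the area of the set of thin intervals $(a,b]$ of length at most $1$, weighted by $1/m(b)$. When $m$ is tame, using $1/m(a)$ instead does not affect convergence. The condition below is therefore invariant under reflection.

**Theorem 1** *Let $\mathscr Y$ be $\mathbb R$ or $\mathbb Z$, and assume (1). A predictor with bounded risk is admissible if and only if it is the posterior median of a prior such that*
$$\int_0^{\infty}\frac{\tau_\varepsilon(\theta)}{m(\theta)}\,d\theta=\int_{-\infty}^0\frac{\tau_\varepsilon(\theta)}{m(\theta)}\,d\theta=\infty\qquad\text{for every }\varepsilon>0. \tag{12}$$
*Any prior having this predictor as its posterior median can be used in the test.*

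*Proof* Admissible predictors and posterior medians are both non-decreasing. We may thus assume that $\delta$ is non-decreasing and satisfies (4). Fix any prior as in Lemma 3. By Proposition 1 and reflection, it is enough to prove that
$$\delta\text{ has a set biased upwards}\iff\int_0^\infty\frac{\tau_\varepsilon}{m}<\infty\ \text{ for some }\varepsilon>0. \tag{13}$$
We prove the two implications in turn, for any level $\alpha$. We write $m_n=m(n)$.

*First part: a biased set forces convergence.* Let $s$ be the indicator of a set biased upwards, so that $Ts\ge0$. Put
$$\Phi(a)=\int s(x)\kappa(a,x)\,dx,\qquad\kappa(a,x)=\int_{-\infty}^a\chi(x-y)f(x-\delta(y))u'(y)\,dy .$$
For $x\ge a$, $\kappa$ equals $(1-\alpha)\int_{-\infty}^af(x-\delta(y))u'(y)dy$. For $x\le a$, it equals $\alpha\int_a^\infty f(x-\delta(y))u'(y)dy$, by (9). Hence
$$0<\kappa(a,x)\le Cm(a)e^{-(x-a)^2/C},\qquad\kappa(a,x)\ge c\,m(a)\quad\text{if }|x-a|\le1 .$$
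Since $\Phi'=u'\,Ts$, the function $\Phi$ is positive and non-decreasing. With $\Phi_n=\Phi(n)$, we also have
$$\Phi_n\le Cm_n,\qquad\int_n^{n+1}s\le C\,\Phi_n/m_n. \tag{14}$$
The idea is that thin intervals force $1/\Phi$ to decrease, which it can only do by a finite amount.

Choose $D\geq1$ such that $m_{n+j}\le CD^jm_n$ for $j\geq 1$. Call an integer $n\ge0$ *regular* if $\Phi_{n+j}\le(2D)^j\Phi_n$ for all $j\ge1$. If this fails for some $j$, then
$$\frac1{m_n}\le\frac{CD^j}{\Phi_{n+j}}\le C2^{-j}\Big(\frac1{\Phi_n}-\frac1{\Phi_{n+j}}\Big).$$
The sum of the right side over all $n\geq0$ and $j\geq1$ is at most $C\sum_jj2^{-j}/\Phi_0$. As $\tau_\varepsilon\le1$, the intervals $[n,n+1]$ with $n$ not regular contribute a finite amount to the integral.

Now let $n$ be regular. By (14), $\int_i^{i+1}s\le Ce^{C|i-n|}\Phi_n/m_n$ for every integer $i$. Given the Gaussian decay of $\kappa$, distant points contribute at most half of $\Phi_n$. So there is an integer $R_1\ge B+4$, independent of $n$, with $\int_{n-R_1}^{n+R_1}s\ge c\,\Phi_n/m_n$. The inequality $Ts(n+R_1)\ge0$ then gives
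$$\int_{n+R_1}^\infty s(x)f(x-\delta(n+R_1))\,dx\ge c\,\Phi_n/m_n .$$
Discarding distant points again, we find $R_2$, independent of $n$, such that
$$\int_{n+R_1}^{n+R_2}s\ \ge\ c\,\Phi_n/m_n. \tag{15}$$

Take $y<y'$ in $W_n=[n-B-3,n+B+3]$, and put $\lambda(x)=f(x-\delta(y'))/f(x-\delta(y))$. Then
$$\frac{Ts(y')}{\lambda(y')}=Ts(y)-\int_y^{y'}s(x)f(x-\delta(y))\,dx+\int\chi(x-y')\Big(\frac{\lambda(x)}{\lambda(y')}-1\Big)s(x)f(x-\delta(y))\,dx .$$
By (2), the last integrand is non-negative, and its bracket is at least $(\delta(y')-\delta(y))/L$ for $x\ge n+R_1$. Using (15) and $u'\asymp m$, we get
$$\frac{m_n\,Ts(y')}{\lambda(y')}\ \ge\ c\,\Phi_n\big(\delta(y')-\delta(y)\big)-C\big(u(y')-u(y)\big).$$
As $\lambda(y')\ge c$, there are constants $c_1,C_1$ such that
$$u(y')-u(y)\le2c_1\Phi_n\big(\delta(y')-\delta(y)\big)\ \Longrightarrow\ \delta(y')-\delta(y)\le C_1\frac{m_n}{\Phi_n}Ts(y'). \tag{16}$$
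By (14), we can decrease $c_1$, independently of $n$, so that $c_1\Phi_n\le u'$ almost everywhere on $W_n$. Set $\varepsilon=c_1\Phi_0$.

Let $\theta\in[n,n+1]$ be such that $\tau_\varepsilon(\theta)>0$. Choose a thin interval $(\theta-h,\theta]$ with $\tau_\varepsilon(\theta)/2\le h\le1$. Take $y=\xi(\theta-h)$, and any $y'$ such that
$$F(\theta)<u(y')\le F(\theta)+c_1\Phi_nh .$$
Both points lie in $W_n$. They satisfy $\delta(y)\le\theta-h$, $\delta(y')>\theta$ and $u(y')-u(y)\le2c_1\Phi_nh$. By (16), the pair $(y',\theta)$ belongs to
$$\Big\{(y',\theta)\in W_n\times[n,n+1]:\ 0<\delta(y')-\theta\le C_1\frac{m_n}{\Phi_n}Ts(y')\Big\}.$$
We compute the $u'(y')\,dy'\,d\theta$ measure of this set in the two possible orders, and obtain
$$\frac{c_1\Phi_n}2\int_n^{n+1}\tau_\varepsilon\ \le\ C_1\frac{m_n}{\Phi_n}\int_{W_n}u'\,Ts\ \le\ C_1\frac{m_n}{\Phi_n}\big(\Phi_{n+R_1}-\Phi_{n-R_1}\big).$$
Regularity gives $\Phi_n^2\ge c\,\Phi_{n-R_1}\Phi_{n+R_1}$. Hence
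$$\int_n^{n+1}\frac{\tau_\varepsilon}m\le C\Big(\frac1{\Phi_{n-R_1}}-\frac1{\Phi_{n+R_1}}\Big),$$
and the right side has a finite sum over $n\ge0$.

*Second part: convergence provides a biased set.* Equation (11) describes a fair bet, with stake $r(t)dt$ placed at the observation $\xi(t)$. Its density may be unbounded, or fail to exist. We spread the stakes to the right, and pay for this by letting them grow slightly.

Assume $\int_0^\infty\tau_\varepsilon/m<\infty$. If $m(a)$ is small enough, (8) gives $\tau_\varepsilon\ge1/2$ on $[a,a+1]$, so this interval contributes at least $c/m(a)$. Thus
$$\inf_{a\ge0}m(a)>0. \tag{17}$$
Decreasing $\varepsilon$ preserves convergence. By (8) and (17), we can choose an integer $R_3$, and then a small enough $\varepsilon$, with two properties. First, no interval in $[0,\infty)$ of length at least $R_3$ is thin. Second, $\varepsilon R_3\le u'$ almost everywhere on $[-B,\infty)$.

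For $\theta\ge0$, let
$$\tilde F(\theta)=\sup_{0\le t\le\theta}\big(F(t)+\varepsilon(\theta-t)\big).$$
The function $\tilde F(\theta)-\varepsilon\theta$ is non-decreasing. For $h\le1$, we have $\varepsilon h-\pi((\theta-h,\theta])\le\varepsilon\tau_\varepsilon(\theta)$, since every length strictly between $\pi((\theta-h,\theta])/\varepsilon$ and $h$ gives a thin interval. Cutting longer intervals into pieces of length at most $1$, we obtain
$$0\le\tilde F(\theta)-F(\theta)\le\varepsilon\sum_{j=0}^{R_3-1}\tau_\varepsilon(\theta-j)\le\varepsilon R_3 .$$
Therefore $\zeta=u^{-1}\circ\tilde F$ is well defined and strictly increasing, with $0\le\zeta-\xi\le1$ and $\zeta-\xi\le C(\tilde F-F)/m$. It follows that
$$\sum_{n\ge0}\eta_n<\infty,\qquad\text{where }\ \eta_n=\int_n^{n+1}(\zeta-\xi). \tag{18}$$

Let $n_0\geq0$ be an integer. Let $w=\sum_{i\ge n_0}\omega_i\mathbf 1_{[i,\infty)}$, where the $\omega_i\ge0$ will be chosen with $0<\sum\omega_i\le1$. The image of $w(t)r(t)dt$ under $\zeta$ has a bounded density $s$. Indeed, for $x<x'\le x+1$, the set $\zeta^{-1}([x,x'])$ has length at most $Cm(x)(x'-x)/\varepsilon$, and $r\le C/m(x)$ on it.

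If $\theta<n_0$, then $\delta(\zeta(t))>\theta$ for all $t>n_0$, so $Gs(\theta)>0$. Let $\theta\ge n_0$. Then $t>\theta$ implies $\zeta(t)>\xi(\theta)$, that is, $\delta(\zeta(t))>\theta$. Hence
$$Gs(\theta)\ge\int\chi(t-\theta)f(\zeta(t)-\theta)\,w(t)r(t)\,dt. \tag{19}$$

Put $e_i(\theta)=f(|i-\theta|+B+1)/m_i$. If $\zeta$ is replaced by $\xi$, (11) turns the right side of (19) into
$$\int|\chi(t-\theta)|\,|w(t)-w(\theta)|\,f(\xi(t)-\theta)\,r(t)\,dt\ \ge\ c_2\sum_{i\ge n_0}\omega_ie_i(\theta).$$
To see the inequality, integrate the contribution of $\omega_i$ over $[i,i+1]$ if $i>\theta$, and over $[i-1,i)$ otherwise.

The error made by this replacement is at most
$$C\sum_{n\ge n_0}\frac{\eta_n}{m_n}\sup_{|z-n|\le B+2}|f'(z-\theta)| .$$
Fix an integer $R_4\ge2B+4$. For each $n\geq n_0$, let $i$ be an integer of $[n-R_4,n+R_4]$ nearest to $\theta$, and note that $i\ge n_0$. The $n$-th term is at most $C\eta_ne_i(\theta)$. This is clear if $|\theta-n|\le R_4$. Otherwise, $|z-\theta|\ge|i-\theta|+B+2$, and it follows from (3). The error is thus at most $C_2\sum_{i\geq n_0}\bar\eta_ie_i(\theta)$, where $\bar\eta_i$ is the sum of the $\eta_n$ with $n\ge n_0$ and $|n-i|\le R_4$.

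The constants $c_2,C_2$ depend neither on $n_0$ nor on $w$. Take $\omega_i=C_2\bar\eta_i/c_2$, and add $1/2$ to $\omega_{n_0}$. By (18), $\sum\omega_i\le1$ when $n_0$ is large. Then $Gs\ge0$ on $\mathbb R$, and Lemma 2, applied to a multiple of $s$, gives a set biased upwards. ∎

## 4 Illustrations on continuous and discrete scales

We now apply Theorem 1, still under (1), to three kinds of priors. In Sections 4.1 and 4.3, the posterior laws of $\theta-x$ are uniformly tight by (3), so the posterior median has bounded risk.

### 4.1 Smooth priors

**Corollary 1** *Let $\mathscr Y=\mathbb R$, and let $\pi$ have a positive density whose logarithm is Lipschitz. Its posterior median is admissible if and only if this density has lower limit $0$ both at $+\infty$ and at $-\infty$.*

*Proof* The density is comparable to $m$. If it is bounded away from zero near one end, then $\tau_\varepsilon$ vanishes there for small $\varepsilon$. Conversely, convergence at one end implies (17) or its reflection. ∎

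For the density $(1+\theta^2)^{p/2}$, the posterior median is thus admissible exactly when $p<0$. For $-1\le p<0$, it is not the posterior median of any proper prior. Indeed, by Lemma 4, all priors giving this predictor have comparable marginals, and these are not integrable.

### 4.2 Integer labels

**Corollary 2** *Let $\pi$ be carried by $\mathbb Z$, with a posterior median of bounded risk. Whether $\mathscr Y=\mathbb Z$ or $\mathscr Y=\mathbb R$, this median is admissible if and only if $\int_0^\infty1/m=\int_{-\infty}^01/m=\infty$.*

*Proof* We have $\theta-\lfloor\theta\rfloor\le\tau_\varepsilon(\theta)\le1$, and $m$ is tame. ∎

We thus retrieve Brown's condition on a discrete scale. This fits the agreement between sign-preference and the $L_1$ loss found in [2], as the difference between the $L_1$ losses of two adjacent integer predictions equals its own sign at every integer label.

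### 4.3 Scales that become finer

**Corollary 3** *Let $\mathscr Y=\mathbb R$, and let $(y_k)_{k\in\mathbb Z}$ increase from $-\infty$ to $+\infty$, with gaps $g_k=y_{k+1}-y_k\le1$. Discretize the flat prior by giving mass $g_k$ to $y_k$. The posterior median is admissible if and only if*
$$\sum_{k>0}g_k^2=\sum_{k<0}g_k^2=\infty .$$

*Proof* Here $m\asymp1$, and it is enough to consider $\varepsilon\le1/2$. Let $a\in[y_k,y_{k+1})$. The interval $(a,b]$ is thin if $b<y_{k+1}$. Otherwise its mass is at least $b-y_{k+1}$, so it can be thin only if $b-a<2(y_{k+1}-a)$. The thin intervals starting in this gap thus form a set of area between $g_k^2/2$ and $g_k^2$. ∎

For a regular grid, symmetry shows that the posterior median is the grid point nearest to $X$. It is admissible, even against real-valued competitors, whereas $X$ is strictly dominated. Table 1 compares the two tests.

| Prior | Brown's condition holds | Condition (12) holds |
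|---|---|---|
| density $(1+\theta^2)^{p/2}$ | $p\le1$ | $p<0$ |
| mass $(1+k^2)^{p/2}$ at $k\in\mathbb Z$ | $p\le1$ | $p\le1$ |
| flat prior discretized on $\{\pm k^q:k\geq0\}$, $0<q\le1$ | always | $q\ge1/2$ |

**Table 1** The two tests on three families of priors

## 5 Beyond the median: quantiles and semirelevant bets

Suppose that $\delta(X)$ is announced as an upper bound for $\theta\in\mathbb R$, with confidence $\alpha$. After seeing $X$, an opponent may bet for or against the bound at the announced odds. With a bounded stake $s=s^+-s^-$, and ties settled against the opponent, the gain is
$$s^+(X)\big(\mathbf 1_{(\theta<\delta(X))}-\alpha\big)+s^-(X)\big(\alpha-\mathbf 1_{(\theta\le\delta(X))}\big).$$
Following [15], we call the bet *semirelevant* if its expected gain is non-negative for all $\theta$ and positive for some $\theta$.

**Proposition 2** *Assume (1) and $\mathscr Y=\mathbb R$. Let $\delta$ be the posterior $\alpha$-quantile of a prior $\pi$, and assume that it has bounded risk. The following are equivalent: there is no semirelevant bet; there is no biased set; $\pi$ satisfies (12).*

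*Proof* A biased set $E$ gives the semirelevant bet $\mathbf 1_E$ or $-\mathbf 1_E$. Conversely, $Ts(y)$ is at least the expected gain of $s$ at $\theta=\delta(y)$. A semirelevant bet therefore gives a biased set, by Lemmas 1 and 2. The last equivalence is (13) together with its reflection. ∎

By the tightness shown in Lemma 3, if one posterior quantile has bounded risk, then all of them do. Since (12) does not involve $\alpha$, such a prior has either all its quantiles exposed to a semirelevant bet, or none.

## 6 Conclusions and perspectives

We have studied sign-preference between prediction rules, for a real or integer label observed with noise satisfying (1). Our results are the following:

- a rule is admissible exactly when it is non-decreasing and has no biased set, and every inadmissible rule can be beaten at all labels at once;
- among rules with bounded risk, the admissible ones are exactly the posterior medians of the priors satisfying (12);
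- the same condition decides whether posterior quantiles with bounded risk avoid semirelevant bets.

For rules with bounded risk, sign-preference therefore still leads to the median, as in [2]. It no longer accepts every median, and those it accepts depend on how finely the prior resolves the scale.

Two questions are left open:

- Proposition 1 covers all rules, but our explicit test requires bounded risk. It would be useful to have a test for sparse scales, whose gaps are unbounded.
- The reduction to biased sets rests mainly on the monotone likelihood ratio, whereas the estimates of Section 3.2 use the bounds on $V''$. The logistic noise common in ordinal regression does not satisfy these bounds, and would need different estimates.
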